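# Optimal Reranking Laws for Language Generation: A Coding Theorem for Hypothesis Recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

Reranking $N$ samples from a large language model (LLM) resembles a repetition code. When the samples are dependent, its error probability can decay as slowly as a power law $N^{-\beta}$, even with a perfect reranker. Farinhas et al. (2024) asked whether better codes exist. We answer this question for long answers whose quality is a sum over segments, allowing the segments of $K$ samples to be recombined. For every Mallows reranker better than random, the smallest error probability attainable by ranking $N$ hypotheses is

$$\Big(1-\rho^2\,\frac{K-1}{K}\,\frac{\beta}{1+\beta}\Big)^{N/2+o(N)},$$

where $\rho$ is the correlation between the reranker's criterion and the true quality. Two samples therefore suffice to turn the power law into an exponential law. We also determine the capacity of the system. With feedback it is $\rho^2(K-1)/(2K)$ nats per ranked hypothesis, and we find the error exponent at every lower rate. Without feedback it is $9\rho^2/(16\pi)$ for all $K\ge3$, and duals of ternary Hamming codes attain it.

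## 1 Introduction

A standard way to make an LLM more reliable is to draw several answers and let a reranker choose one. Farinhas et al. (2024) modelled this procedure as communication over parallel noisy channels and derived **reranking laws**, which give the error probability as a function of the number $N$ of hypotheses.

Their analysis exposes two obstacles. First, if the hypotheses share an error rate $\tau\sim\mathrm{Beta}(\alpha,\beta)$, all of them are unacceptable with probability $\mathbb E[\tau^N]\asymp N^{-\beta}$. No rule that selects among $N$ samples can beat this, and the exponents fitted in their two main experiments are below $1/2$. Second, some rerankers are better than random and still leave a positive error floor.

Communication theory overcomes the inefficiency of repetition through **coding**. Farinhas et al. (2024, §6) ask whether stronger codes can do the same for generation, and they point to lattices and hypothesis recombination (Singhal et al., 2023; Vernikos and Popescu-Belis, 2024). They also leave open the analysis of feedback, and of imperfect rerankers under continuous quality metrics.

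We treat these questions in a single model that reduces to theirs when samples are left intact. We prove the following.

- We find the optimal reranking law over all adaptive recombination protocols, for both independent and dependent hypotheses. The law is exponential, and its exponent does not depend on the Mallows noise level (§3.3).
- We find the capacity with feedback, together with a strong converse and the exact error exponent below capacity (§3.3).
- We show that every reranker whose top choice favours better hypotheses admits an exponential law. This includes the rerankers that have an error floor under repetition (§3.4).
- We find the capacity without feedback. It is strictly smaller, and three samples achieve it (§4).

**Notation.** We write $[K]=\{1,\dots,K\}$, $e_k$ for the standard basis vectors, and $\Phi$ for the standard normal distribution function. The variables $W,W_1,W_2,\dots$ are independent standard normals, and $\chi_N$ is the norm of a standard normal vector in $\mathbb R^N$. Logarithms are natural.

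## 2 A Coding Perspective of Generator-Reranker Systems

**Generator.** The generator produces $K\ge2$ samples, each divided into $T$ aligned segments, such as the sentences of a translated document. A **hypothesis** is a word $y\in[K]^T$, which takes segment $t$ from sample $y_t$.

Segment $t$ of sample $k$ has a true score $Z_{tk}$ and a score $U_{tk}$ as perceived by the reranker. The pairs $(Z_{tk},U_{tk})$ are i.i.d., with means $0$, variances $1$ and correlation $\rho\in(0,1]$. Both scores are subgaussian: their moment generating functions are at most $e^{vs^2/2}$ for some $v$. This covers Gaussian scores and, after standardization, bounded metrics and binary error indicators. The true and perceived qualities of a hypothesis are

$$Q(y)=\frac1{\sqrt T}\sum_{t=1}^T Z_{t,y_t},\qquad \tilde Q(y)=\frac1{\sqrt T}\sum_{t=1}^T U_{t,y_t}.\tag{1}$$

A hypothesis is **acceptable** if $Q(y)\ge\Theta$, where the threshold $\Theta$ is independent of everything else. We consider three cases.

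- **Independent hypotheses:** $\Theta=\Phi^{-1}(\epsilon)$ for a fixed $\epsilon\in(0,1)$.
- **Dependent hypotheses:** $\Theta=\Phi^{-1}(\tau)$ with $\tau\sim\mathrm{Beta}(\alpha,\beta)$.
- **Queries of rate $r>0$:** $\Theta=\sqrt{2rN}$.

With Gaussian scores, the intact samples in the first two cases have exactly the error distributions of Farinhas et al. (2024, §3 and §4). In the third case a sample is acceptable with probability $e^{-rN+o(N)}$, so selection needs exponentially many samples.

**Reranker.** Given a list of $m$ hypotheses, the reranker sorts them by decreasing $\tilde Q$, breaking ties by position. It then draws a permutation $\Pi$ of $[m]$, independently at each call, and reports in position $j$ the hypothesis of rank $\Pi(j)$.

A **Mallows reranker** has $\mathbb P(\Pi=\pi)\propto e^{-\lambda\,\mathrm{inv}(\pi)}$, where $\mathrm{inv}$ counts inversions. The value $\lambda=\infty$ means that $\Pi$ is the identity. Thus $\lambda$ measures random mistakes, while $\rho<1$ models systematic mistakes that persist across calls. The setting of Farinhas et al. has $\rho=1$.

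> **Definition 1.** A protocol with budget $N$ submits lists of total size at most $N$, observes only the reported rankings, and returns some $\hat y\in[K]^T$. It may be randomized. With **feedback**, each list may depend on earlier rankings. Without feedback, all lists are chosen in advance. The error probability is $P_{\rm err}(N)=\mathbb P(Q(\hat y)<\Theta)$, and $P^*_{\rm err}(N)$ is its minimum over protocols with feedback.

> **Definition 2.** The **capacity** of a class of protocols is the supremum of the rates $r$ at which it can achieve $P_{\rm err}(N)\to0$.

**Long answers.** In asymptotic statements, $K$, the score distribution and the reranker are fixed, while $N\to\infty$ and $T/N\to\infty$. If the scores are not jointly Gaussian, the converse statements also assume $T\ge T^*(N)$, with $T^*$ as in Proposition 1. The achievability statements never need this extra assumption. Throughout,

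$$b^2=1-\frac1K,\qquad a=\rho b,\qquad c^2=1-a^2 .$$

## 3 Generator-Reranker Systems with Feedback

### 3.1 Perfect reranker: a limit for all protocols

Ranking $N$ hypotheses probes the scores in fewer than $N$ directions, and none of them reveals the average quality of the $K$ samples. This gives the following bound, proved in App. A.1.

> **Proposition 1.** For Gaussian scores, every $T$, every reranker and every protocol,
> $$P_{\rm err}(N)\ge\mathbb P(a\chi_N+cW<\Theta),\tag{2}$$
> where $\chi_N$, $W$ and $\Theta$ are independent. For any other score distribution there is a function $T^*$ such that (2) holds up to an additive $e^{-N^2}$ whenever $T\ge T^*(N)$.

The proof grants the protocol exact quality differences and then applies Cauchy–Schwarz. To match it, a protocol must lose nothing from seeing only noisy ranks, and nothing from having to return a discrete word. It must also do so on exponentially unlikely events.

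### 3.2 A recombination protocol

Fix a list size $m\ge2$, a unit vector of weights $w\in\mathbb R^m$, and a tolerance $0<\delta<1/(6K)$. Let $n=\lfloor N/m\rfloor$.

Each segment $t$ carries a probability vector $p_t$ on $[K]$, initially uniform. The segment is **active** if at least two entries of $p_t$ are at least $\delta$. The first two such indices $k,k'$ are its **contenders**. Round $i$ has three steps.

1. Draw independent uniform signs $\xi_{tij}$ for $t\in[T]$ and $j\in[m]$. In an active segment, hypothesis $j$ uses $k$ if $\xi_{tij}=1$ and $k'$ otherwise. In an inactive segment, all hypotheses use $\arg\max p_t$.
2. Submit the $m$ hypotheses. Let $\sigma_i(j)$ be the one reported in position $j$.
3. In each active segment, update

$$p_t\leftarrow p_t+\frac{b}{\sqrt{n\gamma_i}}\Big(\sum_{j=1}^m w_j\,\xi_{t,i,\sigma_i(j)}\Big)\frac{e_k-e_{k'}}{\sqrt2}.\tag{3}$$

Here $\gamma_i$ is the probability that a segment is active in round $i$ of a dry run in which every $\sigma$ is the identity. These numbers are deterministic and are defined recursively. The protocol stops after $n$ rounds, or just before the first round with $\gamma_i<\delta$. It returns $\hat y_t=\arg\max p_t$.

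The step sizes give every round the same influence on the output. They also bring almost every $p_t$ close to a vertex of the simplex just as the budget runs out, so the final rounding costs almost nothing.

The reranker enters the analysis through one random variable. With $W_{(1)}\ge\dots\ge W_{(m)}$ the order statistics of $W_1,\dots,W_m$, define

$$L=\sum_{j=1}^m w_jW_{(\Pi(j))},\qquad \Lambda_w(s)=\frac1m\log\mathbb E\,e^{-s\sqrt m\,L}.$$

The threshold enters through $\Gamma(s)=\limsup_N N^{-1}\log\mathbb E\,e^{s\sqrt N\Theta}$. App. A.2 proves the following.

> **Proposition 2.** For every reranker, every $m$ and $w$, and every $s>0$, this protocol satisfies
> $$\limsup_{\delta\to0}\ \limsup_{N\to\infty}\frac1N\log P_{\rm err}(N)\le\Gamma(s)+\Lambda_w(as)+\frac{c^2s^2}{2}.\tag{4}$$

### 3.3 Imperfect reranker: Mallows model

For a Mallows reranker we take long lists and let the weights be normal quantiles. The bounds (2) and (4) then have the same exponent. This yields our two main results, proved in Apps. A.3 and A.4.

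> **Theorem 1 (optimal reranking law).** For a Mallows reranker with any $\lambda\in(0,\infty]$,
> $$P^*_{\rm err}(N)=\Big(1-a^2\frac{\beta}{1+\beta}\Big)^{N/2+o(N)}$$
> for dependent hypotheses, and $P^*_{\rm err}(N)=(1-a^2)^{N/2+o(N)}$ for independent hypotheses.

Neither $\lambda$, $\alpha$ nor $\epsilon$ appears. **Random ranking mistakes cost nothing in the exponent, and dependence reduces the exponent without changing the exponential form of the law.** With $\rho=1$, the law for independent hypotheses is $K^{-N/2+o(N)}$.

**Example 1.** Farinhas et al. fit $\beta=0.46$ for translation, so perfect selection among $N$ samples has error of order $N^{-0.46}$. With this $\beta$, $\rho=1$ and only three samples, the optimal error shrinks asymptotically by a factor of about $0.889$ per ranked hypothesis. As $K$ grows, the optimal exponent increases to $\frac12\log(1+\beta)$.

For queries of positive rate, let $I(x)=\frac{x^2-1}{2}-\log x$.

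> **Theorem 2 (coding theorem).** For a Mallows reranker with any $\lambda\in(0,\infty]$, the capacity with feedback is
> $$C=\frac{a^2}{2}=\frac{\rho^2}{2}\Big(1-\frac1K\Big).$$
> If $r>C$, then $P^*_{\rm err}(N)\to1$. If $0<r<C$, then $P^*_{\rm err}(N)=e^{-NE(r)+o(N)}$, where
> $$E(r)=I(x)+\frac{(ax-\sqrt{2r})^2}{2c^2}$$
> and $x$ is the positive root of $x^2-a\sqrt{2r}\,x-c^2=0$.

In this sense, ranking $N$ recombinations of $K$ samples reaches the same quality as perfect selection among $e^{CN+o(N)}$ samples.

### 3.4 Imperfect reranker: Zipf-Mandelbrot and weaker models

Some rerankers report only their top choice, which is described by $\eta_j=\mathbb P(\Pi(1)=j)$. Taking $w=e_1$ makes the protocol use nothing else, with the following consequence (App. A.5).

> **Proposition 3.** Suppose that for some list size $m$ we have $\eta_1\ge\dots\ge\eta_m$, not all equal. Then the capacity with feedback is positive. Moreover, $P^*_{\rm err}(N)$ decays exponentially for both independent and dependent hypotheses.

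This covers Zipf-Mandelbrot rerankers. It also covers $\eta_j\propto m-j+1$, for which repetition has the error floor $\epsilon^2$ (Farinhas et al., 2024, Example 1).

### 3.5 Imperfect recombination

Splicing text from different samples may damage its coherence. For sufficiently long answers, bounded damage per splice is harmless (App. A.6).

> **Proposition 4.** Suppose the two sums in (1) are each perturbed by an arbitrary function of $y$ and the scores, bounded in absolute value by a constant times $|\{t:y_t\ne y_{t+1}\}|$. If $T/N^2\to\infty$, the rates and exponents in Theorems 1 and 2 remain achievable.

## 4 Generator-Reranker Systems without Feedback

When all lists are fixed in advance, the hypotheses form an ordinary block code over the alphabet of samples.

Let $\nu=\min(K,3)$, and identify the first $\nu$ samples with the field $\mathbb F_\nu$. Label the segments of a block by vectors $g\in\mathbb F_\nu^d$, using each label equally often. For $j\in\mathbb F_\nu^d$, hypothesis $j$ takes a segment with label $g$ from sample $\langle j,g\rangle$. Up to zero coordinates and rescaled copies of coordinates, this code is the dual of the $\nu$-ary Hamming code.

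The decoder weights each hypothesis by the normal quantile of its reported rank, and takes a weighted plurality vote in each segment. App. A.7 shows that no other design has a higher rate.

> **Theorem 3.** For a Mallows reranker with any $\lambda\in(0,\infty]$, the capacity without feedback is
> $$C_0=\begin{cases}\rho^2/(2\pi),&K=2,\\[2pt] 9\rho^2/(16\pi),&K\ge3.\end{cases}$$
> The codes above, applied to disjoint blocks, achieve every rate below $C_0$. At every rate above $C_0$, all protocols without feedback have $P_{\rm err}(N)\to1$.

**Without feedback, a fourth sample adds no capacity.** Feedback increases the capacity for every $K$, by a factor that grows from $\pi/2$ at $K=2$ to $8\pi/9$ as $K\to\infty$.

## 5 Discussion and Related Work

Most theory for **inference-time scaling** concerns selection among complete samples. Besides Farinhas et al. (2024), this includes tournaments (Chen et al., 2024), selection with imperfect reward models (Huang et al., 2025), and the explanation of power laws by hard queries (Schaeffer et al., 2025). In the dependent model, all selection among $N$ samples is subject to the bound $\mathbb E[\tau^N]$. Rohatgi et al. (2025) obtain large gains from verifiers that evaluate partial answers. Our reranker judges only complete answers.

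The **advantage of recombination** for additive objectives is classical; see Robertson (1960) and MacKay (2003, Ch. 19). A gain of order $\sqrt N$ from $N$ evaluations also underlies attacks on reused test sets (Blum and Hardt, 2015; Feldman et al., 2019). Doerr and Winzen (2014) determine the order of the number of ranking-based queries needed to optimize certain additive functions exactly. We therefore do not claim the order $\sqrt N$ as new. Our contribution is the exact error exponents and capacities under noisy rankings, with converses against all protocols.

Several **ingredients** have precedents. Update (3) is a relative of the compact genetic algorithm (Harik et al., 1999). Weighting by normal order statistics is known from evolution strategies (Arnold, 2006). Reaching a vertex through small orthogonal increments is an idea used by Lovett and Meka (2015) and Montanari (2019).

The converse in Theorem 3 uses the **propeller inequality**. It was conjectured by Khot and Naor (2009), proved for four cells by Heilman et al. (2013), and proved in general by OpenAI (2026), with a simplified proof by Heilman (2026). We need the general case only for that converse when $K\ge5$.

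## 6 Conclusions

For long answers with additive quality, repetition is far from the best use of a reranker. Recombining a fixed number of samples gives an exponential reranking law even when the samples are dependent. For Mallows rerankers, we determined the optimal exponent with feedback and the capacity both with and without it.

## 7 Limitations and Broader Impacts

Our results assume aligned, independent segments and additive quality, relaxed only as in Proposition 4. The budget counts ranked hypotheses regardless of their length. This suits expensive judgments of whole answers. If segments can be scored separately at low cost, one should do that instead.

Some length condition is unavoidable. With Gaussian scores, all $KT$ true scores fall below $-1$ with probability $e^{-O(T)}$, so exponential decay in $N$ requires $T=\Omega(N)$. However, we do not quantify the $o(N)$ terms or $T^*(N)$, and we report no experiments. The exact exponents without feedback, and for rerankers that report only a top choice, remain open.

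Recombination applies much more optimization pressure to a reranker than selection does. In our light-tailed model this helps for every $\rho>0$, but that is not a guarantee against reward hacking in deployed systems.

## A Proofs

We use the inequalities of Hoeffding and Bernstein, and two forms of Gaussian concentration (Boucheron et al., 2013). If $f$ is a 1-Lipschitz function of a standard normal vector, then $\mathbb P(f>\operatorname{med}f+u)\le e^{-u^2/2}$ for $u\ge0$, and $\mathbb E\,e^{sf}\le e^{s\mathbb Ef+s^2/2}$.

We identify a hypothesis $y$ with the unit vector $\mathbf y\in\mathbb R^{T\times K}$ that has entries $T^{-1/2}$ at the positions $(t,y_t)$. Thus $Q(y)=\langle\mathbf y,Z\rangle$ and $\tilde Q(y)=\langle\mathbf y,U\rangle$. Let $\bar{\mathbf y}$ have all entries $T^{-1/2}/K$, and let $H$ be the subspace of arrays whose rows sum to zero. Then

$$\bar{\mathbf y}\perp H,\qquad\|\bar{\mathbf y}\|^2=1/K,\qquad\mathbf y-\bar{\mathbf y}\in H,\qquad\|\mathbf y-\bar{\mathbf y}\|=b.$$

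### A.1 Proof of Proposition 1

Call a protocol **strong** if it observes the exact differences of $\tilde Q$ within each list. A strong protocol can simulate any reranker.

**Gaussian scores.** We prove (2) for strong protocols. Write $Z=\rho U+\sqrt{1-\rho^2}\,U'$, where $U'$ is an independent standard normal array. Then

$$Q(\hat y)=\rho\langle\hat{\mathbf y}-\bar{\mathbf y},U\rangle+\Big[\rho\langle\bar{\mathbf y},U\rangle+\sqrt{1-\rho^2}\,\langle\hat{\mathbf y},U'\rangle\Big].$$

The run depends only on the protocol's randomness and on the projection of $U$ onto $H$. Given these, the bracket is a centred normal with variance $\rho^2/K+1-\rho^2=c^2$.

The protocol observes at most $N-1$ inner products of $U$ with adaptively chosen vectors in $H$. Append $\hat{\mathbf y}-\bar{\mathbf y}$ to these vectors and apply Gram–Schmidt in order, skipping dependent vectors. Each new unit vector is orthogonal to the previous ones. It is also determined by the previous coordinates of $U$ and the protocol's randomness. Hence the coordinate of $U$ along it is conditionally standard normal.

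Pad these coordinates with independent normals until there are $N$ of them. By Cauchy–Schwarz, $\langle\hat{\mathbf y}-\bar{\mathbf y},U\rangle\le b\chi_N$, where $\chi_N$ is their norm. This proves (2).

**Other scores.** The second claim follows from the next lemma, which defines $T^*$.

> **Lemma 1.** Fix $N$, $K$ and the score distribution. There is $T^*(N)$ with the following property. For $T\ge T^*(N)$, every protocol is matched by a strong protocol for Gaussian scores with the same $\rho$, such that the distribution functions of their output qualities differ everywhere by at most $e^{-N^2}$. If the first protocol uses no feedback, neither does the second.

*Proof.* Regard the permutations $\Pi$ as part of the protocol's randomness. By taking mixtures, it suffices to treat deterministic protocols with $\Pi$ equal to the identity. Such a protocol is a decision tree whose size is bounded in terms of $N$. The leaf reached is determined by the signs of $\langle\mathbf y-\mathbf y',U\rangle$, over the pairs $y,y'$ that share a list somewhere in the tree.

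Suppose the claim fails along a sequence $T\to\infty$. Pass to a subsequence on which the shape of the tree is fixed, and on which each pair is either *short* (bounded Hamming distance) or *long* (distance tending to infinity).

Consider the vector consisting of $\langle\mathbf y-\mathbf y',U\rangle/\|\mathbf y-\mathbf y'\|$ for all long pairs, together with $Q(y)$ for all leaf outputs $y$. Along a further subsequence, its covariance matrix converges, and so does the joint law of the signs of the short pairs.

The coefficients in this vector tend to zero uniformly. By the Lindeberg theorem, it converges to a Gaussian vector with standard normal marginals. The short pairs involve boundedly many segments, and deleting those segments changes the vector by $o(1)$ in probability. So the limit is independent of the short signs.

In the Gaussian model, run the same tree as follows. Read the long signs from the observed differences. Read the short signs from a private array drawn from the original score distribution. Resolve inconsistent sign patterns by any fixed rule. The corresponding vector and short signs have the same joint limit as before.

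In both models, the output quality is the same function of these data, and this function is almost surely continuous under the limit. The limiting output law has no atoms, because the output equals one of finitely many standard normals. Both distribution functions therefore converge uniformly to the same limit, which is a contradiction. ∎

### A.2 Proof of Proposition 2

Fix $m,w,\delta,s$, and take $N$ large enough that $n\ge m/\delta^3$. An update (3) then changes each entry by at most $\sqrt{m/(n\delta)}\le\delta$, so every $p_t$ remains a probability vector. Let $n'\le n$ be the number of rounds executed, which is deterministic.

A **script** is a fixed sequence of $n'$ permutations, used in place of the $\sigma_i$. There are at most $(m!)^n\le m^N$ scripts. Under any script, the processes $p_t$ are i.i.d. across segments and independent of the scores. They have the same law as in the dry run, since permuting i.i.d. signs preserves their law. The actual run coincides with the scripted run for the realized rankings. We may therefore bound bad events by a union bound over scripts.

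**Step 1: the walk ends near a vertex.** Under a script, the increment (3) has conditional mean zero. Its expected squared norm is $\gamma_i\cdot b^2/(n\gamma_i)=b^2/n$. The final state thus satisfies

$$1-\mathbb E\|p_t\|^2=b^2(1-n'/n).$$

If $n'=n$, this is zero. Otherwise the segment is inactive with probability greater than $1-\delta$. An inactive segment has an entry at least $1-K\delta$, so $1-\|p_t\|^2\le2K\delta$. In both cases $1-\mathbb E\|p_t\|^2\le3K\delta$.

Since $\max_kp_{tk}\ge\|p_t\|^2$, we have $\|e_{\hat y_t}-p_t\|^2\le1-\|p_t\|^2$. Together with $b^2\ge1/2$, this gives

$$n'\ge(1-6K\delta)n,\qquad\mathbb E\|e_{\hat y_t}-p_t\|^2\le3K\delta.\tag{5}$$

**Step 2: decomposing the output quality.** If segment $t$ is active in round $i$ with contenders $k,k'$, let

$$d_{ti}=\tfrac1{\sqrt2}\,(Z_{tk}-Z_{tk'},\ U_{tk}-U_{tk'})\in\mathbb R^2.$$

Otherwise let $d_{ti}=0$. Define

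$$(X_{ij},\tilde X_{ij})=\frac1{\sqrt{\gamma_iT}}\sum_t\xi_{tij}\,d_{ti},\qquad L_i=\sum_jw_jX_{i,\sigma_i(j)}.$$

The perceived quality of hypothesis $j$ is $\sqrt{\gamma_i/2}\,\tilde X_{ij}$ plus a term that does not depend on $j$. So the reranker sorts by $\tilde X_{ij}$. Summing the updates (3) gives the exact identity

$$Q(\hat y)=S+\frac b{\sqrt n}\sum_{i=1}^{n'}L_i+\Delta,\tag{6}$$

where $S=\langle\bar{\mathbf y},Z\rangle$ and $\Delta=T^{-1/2}\sum_t\langle e_{\hat y_t}-p_t,Z_{t\cdot}\rangle$.

**Step 3: the rounding error.** Fix a script. By (5) and Hoeffding's inequality, $T^{-1}\sum_t\|e_{\hat y_t}-p_t\|^2\le4K\delta$ except with probability $e^{-2K^2\delta^2T}$. Given signs for which this holds, $\Delta$ is subgaussian with variance proxy $4vK\delta$. Hence, in the actual run,

$$\mathbb P\big(\Delta<-\delta^{1/4}\sqrt N\big)\le m^N\Big(e^{-N/(8vK\sqrt\delta)}+e^{-2K^2\delta^2T}\Big).\tag{7}$$

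**Step 4: every round is nearly Gaussian.** Let $\Sigma=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$ and $\zeta_N=(N/T)^{1/4}\to0$. Let $\mathcal G_i$ be the event that

$$\Big\|\frac1{\gamma_iT}\sum_td_{ti}d_{ti}^\top-\Sigma\Big\|_{\max}\le\zeta_N\qquad\text{and}\qquad\max_t\frac{\|d_{ti}\|^2}{\gamma_iT}\le\zeta_N.\tag{8}$$

Under a script, the vectors $d_{ti}$ are i.i.d. in $t$ and subgaussian, with $\mathbb E\,d_{ti}d_{ti}^\top=\gamma_i\Sigma$ and $\gamma_i\ge\delta$. By Bernstein's inequality, the first condition fails with probability $e^{-\Omega(\zeta_N^2T)}$. By a union bound over segments, the second fails with probability $Te^{-\Omega(\zeta_NT)}$.

Since $\zeta_N^2T=\sqrt{NT}\gg N$, a union bound over scripts and rounds shows that $\mathcal G=\bigcap_i\mathcal G_i$ satisfies

$$N^{-1}\log\mathbb P(\mathcal G^c)\to-\infty.\tag{9}$$

Now work in the actual run. Let $\mathcal F_{i-1}$ be generated by all the scores, together with the signs and reranker permutations of the rounds before $i$. The vectors $d_{ti}$ and the event $\mathcal G_i$ are $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the $m$ pairs $(X_{ij},\tilde X_{ij})$ are i.i.d. sums of fixed vectors with random signs.

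Along any sequence of coefficient arrays satisfying (8), these pairs converge to independent $\mathcal N(0,\Sigma)$ vectors, by the Lindeberg theorem. The limit has no ties. Therefore $L_i$ converges in law to $\rho L+\sqrt{1-\rho^2}\,W$, with $W$ independent of $L$. Exponential moments converge too, because $|L_i|\le\sum_j|X_{ij}|$ and each $X_{ij}$ is subgaussian with variance proxy at most $1+\zeta_N$.

The convergence holds along every such sequence, so it is uniform over the arrays satisfying (8). Since $\sqrt{N/n}\to\sqrt m$, we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal G_i}\,e^{-sb\sqrt{N/n}\,L_i}\,\Big|\,\mathcal F_{i-1}\Big]\le e^{m\psi+o(1)},\qquad\psi=\Lambda_w(as)+\frac{(b^2-a^2)s^2}2,\tag{10}$$

where the $o(1)$ term is deterministic and independent of $i$.

**Step 5: a Chernoff bound.** The variable $S$ is $\mathcal F_0$-measurable. Since $N/T\to0$, a second-order expansion gives

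$$\mathbb E\,e^{-s\sqrt NS}=\Big(\mathbb E\,e^{-s\sqrt{N/T}\,Z_{11}/K}\Big)^{KT}=e^{Ns^2/(2K)+o(N)}.$$

Apply Markov's inequality to (6), and use (10) for $i=n',\dots,1$. With (5), this yields

$$\mathbb P\big(Q(\hat y)<\Theta,\ \mathcal G,\ \Delta\ge-\delta^{1/4}\sqrt N\big)\le\exp\Big\{N\Big[\Gamma(s)+s\delta^{1/4}+\frac{s^2}{2K}+\psi+6K\delta|\psi|+o(1)\Big]\Big\}.$$

The remaining events are bounded by (7) and (9). Their exponential rates tend to $-\infty$ when $N\to\infty$ and then $\delta\to0$. Since $1/K+b^2-a^2=c^2$, we obtain (4). ∎

All these estimates are uniform over score distributions with the same $\rho$ and $v$.

### A.3 Normal quantiles and Mallows noise

Let $z_j^\circ$ be $\Phi^{-1}(1-j/(m+1))$ clipped to $[-\sqrt{\log m},\sqrt{\log m}]$. Put $w=z^\circ/\|z^\circ\|$ and $z=\sqrt m\,w$. The error made by replacing values with the quantiles of their reported ranks is

$$D^2=\sum_{j=1}^m\big(W_{(\Pi(j))}-z_j\big)^2.$$

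> **Lemma 2.** Fix a Mallows reranker with $\lambda\in(0,\infty]$, and let $m\to\infty$. Then $\mathbb ED=o(\sqrt m)$. Moreover, for every $x\in(0,1)$,
> $$\Lambda_w(1/x-x)\to\log x-\frac{1-x^2}2.$$

*Proof.* We first show that

$$\log\mathbb E\,e^{\theta D^2/2}=o(m)\qquad\text{for every }\theta\in(0,1).\tag{11}$$

We have $D\le D_1+D_2$, where

$$D_1^2=\sum_j(W_{(j)}-z_j)^2,\qquad D_2^2=\sum_j(z_{\Pi(j)}-z_j)^2 .$$

These two variables are independent.

The empirical law of $z^\circ$ converges to $\mathcal N(0,1)$ weakly and in second moment. Hence $\|z^\circ\|/\sqrt m\to1$, and the empirical law of $z$ converges to $\mathcal N(0,1)$ in quadratic Wasserstein distance. So does the empirical law of $W_1,\dots,W_m$, almost surely. The distance between these two empirical laws is $D_1/\sqrt m$. Thus the median $M$ of $D_1$ is $o(\sqrt m)$. Sorting is 1-Lipschitz, so $\mathbb P(D_1>M+u)\le e^{-u^2/2}$.

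The clipped quantile function has slope at most $\sqrt{2\pi m}$. Consecutive entries of $z$ therefore differ by $O(m^{-1/2})$, while $\|z\|_\infty=O(\sqrt{\log m})$. An adjacent transposition changes $\sum_j|\Pi(j)-j|$ by at most $2$, so this sum is at most $2\,\mathrm{inv}(\Pi)$. Consequently

$$D_2^2\le O\big(\sqrt{\log m/m}\big)\,\mathrm{inv}(\Pi).$$

For $\lambda<\infty$, the Mallows partition function is $\prod_{j\le m}(1-e^{-\lambda j})/(1-e^{-\lambda})$. It follows that, for $0\le u<\lambda$,

$$\mathbb E\,e^{u\,\mathrm{inv}(\Pi)}\le\Big(\frac{1-e^{-\lambda}}{1-e^{-(\lambda-u)}}\Big)^m.$$

Taking $u=o(1)$ gives $\log\mathbb E\,e^{AD_2^2}=o(m)$ for every fixed $A>0$. For $\lambda=\infty$ we have $D_2=0$.

Choose $\zeta>0$ with $\theta(1+\zeta)<1$. Then

$$D^2\le(1+\zeta)(D_1-M)_+^2+2(1+1/\zeta)(M^2+D_2^2).$$

The first term contributes a bounded factor to $\mathbb E\,e^{\theta D^2/2}$, and the second contributes $e^{o(m)}$. This proves (11). Jensen's inequality then gives $\mathbb ED^2=o(m)$.

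For the second claim, write $\mathbf W=(W_1,\dots,W_m)$. For fixed $\Pi$, the variable $L$ is positively homogeneous of degree one in $\mathbf W$, and $D^2=\|\mathbf W\|^2-2\sqrt m\,L+m$. Rescaling the variable of integration by $x$ gives the exact identity

$$\mathbb E\,e^{-(1/x-x)\sqrt mL}=x^m\,\mathbb E\,e^{(1-x^2)(\|\mathbf W\|^2/2-\sqrt mL)}=x^me^{-(1-x^2)m/2}\;\mathbb E\,e^{(1-x^2)D^2/2}.$$

Now apply (11) with $\theta=1-x^2$. ∎

### A.4 Proof of Theorems 1 and 2

We treat the three thresholds together by setting

$$(u,\omega)=\begin{cases}(0,0)&\text{for independent hypotheses},\\(0,1/\beta)&\text{for dependent hypotheses},\\(\sqrt{2r},0)&\text{for rate }r<a^2/2.\end{cases}$$

In the dependent case, $\mathbb P(\Theta>\theta)\asymp(1-\Phi(\theta))^\beta$ for $\theta\ge0$. This tail is $O(e^{-\beta\theta^2/2})$, and it equals $e^{-\beta\theta^2/2+o(\theta^2)}$ as $\theta\to\infty$. Integrating it gives $\Gamma(s)\le s^2/(2\beta)$. So in all three cases,

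$$\Gamma(s)\le us+\omega s^2/2.$$

Let $V=c^2+\omega$. The function $x\mapsto ax-V(1-x^2)/(ax)$ increases from $-\infty$ to $a$ on $(0,1)$. Since $u<a$, there is a unique $x\in(0,1)$ such that

$$u=ax-Vs,\qquad\text{where }s=\frac{1-x^2}{ax}>0.\tag{12}$$

We show that the optimal exponent is $E=I(x)+Vs^2/2$.

**Achievability.** Apply Proposition 2 with this $s$, and let $m\to\infty$. Since $as=1/x-x$, Lemma 2 gives

$$\limsup_N\frac1N\log P^*_{\rm err}(N)\le us+\frac{Vs^2}2+\log x-\frac{1-x^2}2.$$

By (12), $us=1-x^2-Vs^2$. The right side therefore equals $-E$.

**Converse.** In the dependent and positive-rate cases, consider the independent events

$$\chi_N<x\sqrt N,\qquad W\le-cs\sqrt N,\qquad\Theta\ge(u+\omega s)\sqrt N.$$

By (12), together they imply $a\chi_N+cW<\Theta$. Their probabilities have exponents $I(x)$, $c^2s^2/2$ and $\omega s^2/2$, the first by Cramér's theorem for $\chi_N^2$. These exponents sum to $E$.

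In the independent case, drop the third event and replace the second by $W\le\Theta/c-cs\sqrt N$, which has the same exponent. In every case, Proposition 1 gives $P^*_{\rm err}(N)\ge e^{-NE+o(N)}$.

**Evaluation.** If $u=0$, then (12) gives $x^2=V/(V+a^2)=1-a^2/(1+\omega)$ and $Vs^2=1-x^2$. Hence

$$E=-\log x=-\frac12\log\Big(1-\frac{a^2}{1+\omega}\Big),$$

which proves Theorem 1.

If $\omega=0$, then (12) becomes $x^2-aux-c^2=0$ with $s=(ax-u)/c^2$. This gives the stated $E(r)$, which is positive. Finally, $(a\chi_N+cW)/\sqrt N\to a$ in probability. By Proposition 1, $P^*_{\rm err}(N)\to1$ whenever $\sqrt{2r}>a$. This proves Theorem 2. ∎

### A.5 Proof of Proposition 3

Take $w=e_1$. The numbers $\mathbb EW_{(j)}$ are strictly decreasing and sum to zero. Therefore

$$\mu:=\mathbb EL=\sum_j\eta_j\,\mathbb EW_{(j)}=\frac1m\sum_{i<j}(\eta_i-\eta_j)\big(\mathbb EW_{(i)}-\mathbb EW_{(j)}\big)>0.$$

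Thus $\Lambda_w(as)=-as\mu/\sqrt m+O(s^2)$ as $s\to0$. With $u$ as in App. A.4, the right side of (4) is at most $(u-a\mu/\sqrt m)s+O(s^2)$. For small $s$ this is negative when $u=0$, and also at every rate $r<a^2\mu^2/(2m)$. ∎

### A.6 Proof of Proposition 4

Choose $B$ with $N\ll B\ll\sqrt T$. Form $B$ consecutive blocks of $\ell=\lfloor T/B\rfloor$ segments, and take the fewer than $B$ remaining segments from sample 1. The block sums of the scores, divided by $\sqrt\ell$, satisfy the assumptions of §2 with the same $\rho$ and $v$. Run the protocol of §3.2 with blocks in place of segments.

Every hypothesis now has at most $B$ splices, so its two qualities are perturbed by $O(B/\sqrt T)=o(1)$. Since $\gamma_i\ge\delta$, the reranker sorts the values $\tilde X_{ij}$ after a uniformly $o(1)$ perturbation. Their Gaussian limit has no ties, so (10) is unchanged.

The remaining segments contribute to $Q(\hat y)$ a subgaussian term with variance proxy at most $vB/T\to0$. This term, plus the perturbation, falls below $-\delta^{1/4}\sqrt N$ with superexponentially small probability. It can therefore be treated like $\Delta$.

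Finally, the normalization $\sqrt{B\ell/T}\to1$ only replaces $s$ by $s(1+o(1))$ in the moment bounds for $S$ and $L_i$. Hence (4) still holds, and the achievability argument of App. A.4 applies. ∎

### A.7 Proof of Theorem 3

Let $\kappa=1/\pi$ if $K=2$, and $\kappa=9/(8\pi)$ if $K\ge3$. We must show that $C_0=\rho^2\kappa/2$.

**Converse.** The propeller inequality (OpenAI, 2026; Heilman, 2026, Theorem 1.1) states that, for a standard normal vector $\mathbf W$ in any dimension and any finite measurable partition $(A_k)$ of that space,

$$\sum_k\big\|\mathbb E[\mathbf W\,\mathbf 1_{\mathbf W\in A_k}]\big\|^2\le\frac9{8\pi}.$$

We use a standard consequence (Khot and Naor, 2009). Write a centred Gaussian vector as $X_k=\langle v_k,\mathbf W\rangle$, and partition the space according to the index of the maximum. Cauchy–Schwarz then gives

$$\mathbb E\max_{k\le K}X_k\le\Big(\kappa\sum_k\mathbb EX_k^2\Big)^{1/2}\tag{13}$$

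for $K\ge3$. For $K=2$, (13) follows from $\mathbb E\max(X_1,X_2)=\sqrt{\operatorname{Var}(X_1-X_2)/(2\pi)}$.

By Lemma 1, it suffices to consider strong protocols with Gaussian scores. Condition on the protocol's randomness, which fixes all the lists. Let $P$ be the orthogonal projection onto the span of the differences within lists. The protocol observes only $PU$, and $\operatorname{tr}P\le N$. The function

$$h(U)=\max_y\langle\mathbf y,PU\rangle=\frac1{\sqrt T}\sum_t\max_k(PU)_{tk}$$

is 1-Lipschitz. By (13) and Cauchy–Schwarz over $t$,

$$\mathbb Eh\le\frac1{\sqrt T}\sum_t\Big(\kappa\sum_kP_{tk,tk}\Big)^{1/2}\le\sqrt{\kappa N}.$$

Given $PU$, the output quality is normal with mean at most $\rho h(U)$ and variance at most $1$. Hence $\mathbb E\,e^{sQ(\hat y)}\le e^{s\rho\sqrt{\kappa N}+s^2}$ for $s\ge0$. It follows that

$$\mathbb P\big(Q(\hat y)\ge\rho\sqrt{\kappa N}+u\big)\le e^{-u^2/4}\qquad(u\ge0).$$

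Thus $P_{\rm err}(N)\to1$ whenever $r>\rho^2\kappa/2$.

**Achievability on one block.** Let $m=\nu^d$, and take a block whose length $\ell$ is a multiple of $m$. Use the vector notation above with $(\ell,\nu)$ in place of $(T,K)$. Assume first that the scores are Gaussian.

Two distinct codewords agree in exactly a fraction $1/\nu$ of the segments. The vectors

$$f_j=\frac{\mathbf y_j-\bar{\mathbf y}}{\sqrt{1-1/\nu}}$$

are therefore orthonormal. The reranker sorts by $X_j=\langle f_j,U\rangle$, and these are i.i.d. standard normals.

Let $\hat X_j$ be the entry of $z$ from App. A.3 at the reported position of hypothesis $j$. Then $\|\hat X-X\|$ has the law of $D$. Define the 1-Lipschitz function

$$\varphi(x)=\max_y\Big\langle\mathbf y,\sum_jx_jf_j\Big\rangle .$$

The weighted vote of §4, with ties broken by index, returns a maximizer for $x=\hat X$. Since $\mathbb E[Z\mid X,\Pi]=\rho\sum_jX_jf_j$, we get

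$$\mathbb EQ(\hat y)=\rho\,\mathbb E\Big\langle\hat{\mathbf y},\sum_jX_jf_j\Big\rangle\ge\rho\big(\mathbb E\varphi(X)-2\,\mathbb ED\big).$$

Maximizing segment by segment gives

$$\varphi(X)=\frac1{m\sqrt{1-1/\nu}}\sum_{g\in\mathbb F_\nu^d}\max_k\Big(\sum_{j:\langle j,g\rangle=k}X_j-\frac1\nu\sum_jX_j\Big).$$

The term $g=0$ is nonnegative. For $g\ne0$, the $\nu$ sums indexed by $k$ are independent $\mathcal N(0,m/\nu)$ variables. The expected maximum of two independent standard normals is $1/\sqrt\pi$, and that of three is $3/(2\sqrt\pi)$. In both cases we obtain $\mathbb E\varphi(X)\ge(1-1/m)\sqrt{\kappa m}$. By Lemma 2,

$$\mathbb EQ(\hat y)\ge(\rho\sqrt\kappa-o(1))\sqrt m\qquad(m\to\infty).\tag{14}$$

For general scores, fix $m$ and let $\ell\to\infty$. The normalized score sums for each label and sample converge jointly to their Gaussian counterparts, and the limiting ranking has no ties. So $Q(\hat y)$ converges in law to its Gaussian version. There are at most $m!$ possible outputs, which gives $\mathbb EQ(\hat y)^2\le m!$. The means therefore converge as well.

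**Concatenation.** Given $r<\rho^2\kappa/2$, use (14) to fix $m$ such that the Gaussian block mean exceeds $\mu\sqrt m$ for some $\mu>\sqrt{2r}$. Take $n=\lfloor N/m\rfloor$ disjoint blocks of length $\ell=m\lfloor T/(mn)\rfloor$. Then $\ell\to\infty$ and $n\ell/T\to1$.

List $i$ applies the code to block $i$ and uses sample 1 elsewhere, so all lists are fixed in advance. Decode each block separately, and use sample 1 on the leftover segments.

The decoded block qualities are independent. For large $N$, the full output quality therefore has mean at least $(1-o(1))\mu\sqrt N$ and variance at most $m!+1$. Chebyshev's inequality gives $P_{\rm err}(N)\to0$. ∎
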